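\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{geometry}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}

\title{\LARGE\bf Vertex growth of switched linear systems:\\ every submultiplicative rate occurs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a finite set $\Sigma$ of $n\times n$ matrices, consider the convex hull of the states that can be reached from an initial vector in $k$ steps. Let $N_k(\Sigma)$ be its largest number of extreme points over all initial vectors. Wu and He introduced this number to analyze optimal switching, and say that $\Sigma$ has the \emph{oligo-vertex property} if it is polynomially bounded. We ask which growth rates $N_k(\Sigma)$ can have. It is always submultiplicative, and we prove a converse: up to constant factors and a linear rescaling of $k$, every nondecreasing submultiplicative function is the growth rate of a set of $6\times6$ matrices, and of a pair of stochastic matrices of a fixed size. Integer matrices suffice when the function is efficiently computable. As consequences, the oligo-vertex property is undecidable for $6\times 6$ integer matrices, which answers a question of Wu and He, and it is not preserved by transposition.
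\end{abstract}

\section{Introduction}\label{sec:intro}

Selecting a drug in each period of a treatment, or an operating mode in each period of a process, often amounts to selecting one of finitely many linear maps. The resulting model is the switched linear system
\begin{equation}\label{eq:system}
x(k+1)=T_kx(k),\qquad T_k\in\Sigma,\qquad x(0)=a,
\end{equation}
where $\Sigma$ is a finite set of real $n\times n$ matrices. Wu and He~\cite{WH} studied the problem (P) of choosing $T_0,\dots,T_{K-1}$ so that a convex function $f$ of $x(K)$ is as large as possible.

Let $X_k(\Sigma,a)$ be the set of all possible values of $x(k)$, let $P_k(\Sigma,a)$ be its convex hull, and let $N_k(\Sigma,a)$ be the number of extreme points of this polytope. Put
\[
N_k(\Sigma)=\max_{a\in\R^n}N_k(\Sigma,a).
\]
The algorithm of~\cite{WH} lists these extreme points period by period. It takes polynomial time if $\Sigma$ has the \emph{oligo-vertex property}, which means that $N_k(\Sigma)$ is bounded by a polynomial in $k$. That property is a yes-or-no statement about a sequence. We ask about the sequence itself.

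\begin{framed}
\noindent Which functions of $k$ occur as the growth rate of $N_k(\Sigma)$ for a finite set of matrices $\Sigma$?
\end{framed}

\begin{example}\label{ex:basic}
If $\Sigma=\{\mathrm{diag}(1,2),\mathrm{diag}(2,1)\}$ and $a=(1,1)^\top$, the reachable points lie on a hyperbola, and $N_k(\Sigma)=k+1$. Now let $\Sigma$ consist of the two $3\times3$ matrices that send $(1,p,p^2)$ to $(1,2p,(2p)^2)$ and to $(1,2p+1,(2p+1)^2)$. From $(1,0,0)$ we reach $2^k$ points of a parabola, so $N_k(\Sigma)=2^k$.
\end{example}

A finitely generated group of matrices grows either like an integer power of $k$ or exponentially~\cite{Tits}, and Example~\ref{ex:basic} might suggest the same alternative here. We show that, on the contrary, an elementary inequality is the only restriction on the growth rate.

\begin{definition}\label{def:growth}
A \textbf{growth function} is a nondecreasing function $g:\{0,1,2,\dots\}\to[1,\infty)$ with $g(0)=1$ and $g(k+l)\le g(k)g(l)$ for all $k,l$. A set $\Sigma$ \textbf{realizes} $g$ if there is a positive integer $C$ such that
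\[
C^{-1}g(\lfloor k/C\rfloor)\le N_k(\Sigma)\le C\,g(Ck)\qquad\text{for all }k\ge0.
\]
\end{definition}

\noindent This is the usual comparison of growth rates in group theory. It identifies all exponential functions, but it distinguishes the functions $k^\alpha$ for $\alpha>0$, and the functions $2^{k^\alpha}$ for $0<\alpha\le1$.

\subsection*{Our contributions}
\begin{enumerate}
\item We answer the question above. For every $\Sigma$, the function $\max_{j\le k}N_j(\Sigma)$ is a growth function (Proposition~\ref{prop:sub}). Conversely, every growth function is realized by a finite set of real $6\times6$ matrices (Theorem~\ref{thm:main}), and by a pair of positive doubly stochastic matrices of a fixed size (Corollary~\ref{cor:pair}).
\item We show that integer $6\times6$ matrices suffice for efficiently computable growth functions. For instance, $N_k(\Sigma)$ can be $\Theta(\log k)$, $\Theta(k^{\sqrt2})$ or $2^{\Theta(\sqrt k)}$.
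\item Wu and He asked whether the oligo-vertex property can be tested by an algorithm. We prove that it cannot, and that for $6\times6$ integer matrices the problem is complete for the second level of the arithmetical hierarchy (Theorem~\ref{thm:undec}).
\item We show that for a fixed initial vector even submultiplicativity is not required (Proposition~\ref{prop:fixed}). We also find $3\times3$ matrices with $N_k(\Sigma)\le7$ whose transposes produce at least $2^k$ extreme points (Proposition~\ref{prop:transpose}).
\end{enumerate}

\noindent All of these results rest on one construction (Theorem~\ref{thm:sim}). It turns a deterministic machine into a set of matrices so that, for every initial vector, all but $2n$ extreme points of $P_k(\Sigma,a)$ come from a single run of the machine.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:basic} proves the necessary condition and relates $N_k$ to the complexity of (P). Section~\ref{sec:sim} contains the construction, Section~\ref{sec:main} the realization theorem, and Section~\ref{sec:cons} the consequences. Open problems are collected in Section~\ref{sec:open}.

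\section{Related Work}\label{sec:related}

The closest work is~\cite{WH}. It bounds $N_k(\Sigma)$ by integer powers of $k$ for several families, including commuting matrices and pairs of binary $2\times2$ matrices, and it proves that (P) is NP-hard when $n$ is part of the input. Iterated convex hulls were used earlier by Guglielmi and Protasov~\cite{GP} to compute the joint spectral radius. We are not aware of earlier work on the possible growth rates of $N_k(\Sigma)$ or on the decidability of the oligo-vertex property.

Realization problems have a long history in algebra, and our question is modeled on them. Smoktunowicz and Bartholdi~\cite{SB} realized submultiplicative functions by algebras up to a polynomial factor. Bell and Zelmanov~\cite{BZ} characterized the growth functions of algebras and semigroups. There submultiplicativity is not sufficient: for example, no rate lies strictly between linear and quadratic. Their objects need not be matrices. Matrix semigroups of intermediate growth go back to Okni\'nski; see~\cite{Nathanson,CO}. Those results count all distinct products and give particular rates.

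For switched systems, other quantities are known to grow in unusual ways. Morris~\cite{Morris} found irregular growth of the largest norm of a product, and Varney and Morris~\cite{VM} found growth of order $k^{1/3}$. Hare, Morris and Sidorov~\cite{HMS} constructed extremal sequences whose subword complexity has arbitrarily high polynomial degree. Boundedness of matrix products is undecidable~\cite{BT00,BC}, as are infinite-horizon problems for unobservable Markov decision processes~\cite{MHC} and the existence of polyhedral invariants for programs with linear arithmetic~\cite{Monniaux}. None of these results counts extreme points, and the products of the matrices built in Section~\ref{sec:sim} are uniformly bounded.

We borrow several standard tools. The encoding of stacks by piecewise affine maps is due to Moore~\cite{Moore} and to Koiran, Cosnard and Garzon~\cite{KCG}. Storing an infinite table in one real coefficient is familiar from analog computation~\cite{SS}. The need to control a machine from all of its configurations appears in~\cite{Hooper,BBKT}. We describe Voronoi cells by a maximum of linear functions as in~\cite{ES}, and our counter is a variant of the odometers of~\cite{GLT}. In a piecewise affine system the state determines which map is applied, whereas~\eqref{eq:system} allows every matrix at every time. The main point of Section~\ref{sec:sim} is that taking convex hulls can enforce the missing restriction.

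\section{Growth Functions and Query Complexity}\label{sec:basic}

\subsection{Notations}
We write $\N=\{0,1,2,\dots\}$ and $[i:j]=\{i,\dots,j\}$. The $i$-th unit vector is $e_i$, and $\ext(P)$ is the set of extreme points of $P$. Logarithms are to base $2$. The symbols of a finite or infinite word $\omega$ are $\omega_0,\omega_1,\dots$, and $|u|$ is the length of a finite word $u$. We put $\overline N_k(\Sigma)=\max_{j\le k}N_j(\Sigma)$. Multiplying all matrices by one positive number does not change $N_k(\Sigma,a)$, so rational matrices can always be replaced by integer matrices.

\subsection{A necessary condition}
\begin{proposition}\label{prop:sub}
For every finite set $\Sigma$ we have $N_{k+l}(\Sigma)\le N_k(\Sigma)N_l(\Sigma)$, and $\overline N_k(\Sigma)$ is a growth function.
\end{proposition}
\begin{proof}
By linearity, $P_{k+l}(\Sigma,a)$ is the convex hull of the polytopes $P_l(\Sigma,v)$ with $v\in\ext(P_k(\Sigma,a))$. This gives the inequality. It passes to $\overline N_k$ because every $j\le k+l$ is a sum $j_1+j_2$ with $j_1\le k$ and $j_2\le l$.
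\end{proof}

\subsection{Query complexity}
In~\cite{WH} the objective is given by a value oracle, and the algorithm makes $N_K(\Sigma,a)$ queries. A standard adversary argument shows that this is optimal up to one query. Our results therefore describe the problem (P), and not only one algorithm for it.

\begin{proposition}\label{prop:query}
Fix $\Sigma$, $a$ and $K$. A deterministic algorithm that solves \textup{(P)} for every convex $f$ makes at least $N_K(\Sigma,a)-1$ value queries for some $f$.
\end{proposition}
\begin{proof}
Let $f_0$ be the distance to $P=P_K(\Sigma,a)$. If the algorithm makes fewer queries on $f_0$, some $v\in\ext(P)$ is neither queried nor returned. Let $S$ consist of the queried points and $X_K(\Sigma,a)\setminus\{v\}$. Some affine function $\ell$ is positive at $v$ and negative on the finite set $S\cap P$. For small $\eta>0$, the convex function $f=\max\{f_0,\eta\ell\}$ agrees with $f_0$ on $S$. The algorithm gives the same answer on $f$, although $v$ is the only optimal final state.
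\end{proof}

\section{From Stack Machines to Matrices}\label{sec:sim}

\begin{definition}
A \textbf{stack machine} with $d$ stacks has a finite set of states, which are natural numbers, and an alphabet $\Gamma=[0:b-1]$ with $b\ge2$. A \emph{configuration} $\kappa=(s,\omega^1,\dots,\omega^d)$ consists of a state and $d$ infinite words, the stacks, whose first symbols are their tops. There is exactly one \emph{rule} for each choice of a state and $d$ top symbols. The rule specifies the next state and, for each stack, one of two actions:
\begin{itemize}
\item replace the top symbol by a given finite word, which may be empty;
\item \emph{load} a given infinite word, that is, replace the whole stack by it.
\end{itemize}
Some rules are \emph{marked}. Let $M_k(\kappa)$ be the number of marked steps among the first $k$ steps from $\kappa$, and let $M_k$ be the maximum of $M_k(\kappa)$ over all configurations.
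\end{definition}

The result of this section is the following.

\begin{theorem}\label{thm:sim}
For every stack machine with $d$ stacks there is a finite set $\Sigma$ of $n\times n$ matrices, with $n=d+4$, such that
\[
2^{M_k}\le N_k(\Sigma)\le2^{M_k}+2n\qquad\text{for all }k.
\]
For every configuration $\kappa$ there is a vector $a_\kappa$ with $2^{M_k(\kappa)}\le N_k(\Sigma,a_\kappa)\le2^{M_k(\kappa)}+2n$ for all $k$. The set $\Sigma$ has at most $2+4n(n-2)$ matrices per rule. If all loaded words are eventually periodic, the matrices are rational and can be computed from the machine.
\end{theorem}

The first coordinate of the state will hold a score, and the correct rule will earn the highest score. Matrices of rank one will convert a score into the vertices of a cross-polytope. This polytope contains the endpoint of every trajectory that has applied a rule out of turn. Finally, each marked rule will have two versions with equal scores, which lead to different points of a parabola.

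\subsection{The affine encoding}
Let $B=8b$. For a finite or infinite word $\omega$ put $[\omega]=\sum_i\omega_iB^{-i}$. If $\omega$ is nonempty, then $0\le[\omega]-\omega_0<1/8$. Encode a configuration by
\[
z(\kappa)=(Bs+[\omega^1],[\omega^2],\dots,[\omega^d])\in\R^d.
\]
We identify the rule for the state $s$ and the top symbols $\gamma_1,\dots,\gamma_d$ with its \emph{center} $c=(Bs+\gamma_1,\gamma_2,\dots,\gamma_d)\in\Z^d$. Its \emph{cell} is $\{z:\|z-c\|_\infty<1/2\}$. Different rules have disjoint cells.

Define an affine map $F_c$ on $\R^d$ as follows. Let $\zeta_j=[u]+B^{1-|u|}(z_j-c_j)$ if the rule replaces the top of stack $j$ by $u$, and let $\zeta_j=[\omega]$ if it loads $\omega$. With $s'$ the next state, put
\[
F_c(z)=(Bs'+\zeta_1,\zeta_2,\dots,\zeta_d).
\]
If the rule $c$ takes $\kappa$ to $\kappa'$, then $\|z(\kappa)-c\|_\infty<1/8$ and $F_c(z(\kappa))=z(\kappa')$. Most points of a cell do not encode a configuration. The next lemma shows that they produce no new sequences of rules.

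\begin{lemma}\label{lem:shadow}
Suppose that $z(t)$ lies in the cell of $c(t)$ and $z(t+1)=F_{c(t)}(z(t))$ for $t\in[0:k-1]$. Then $c(0),\dots,c(k-1)$ are the first $k$ rules applied from some configuration.
\end{lemma}
\begin{proof}
For $\zeta\in\R$, define an infinite word $\pi(\zeta)$ one symbol at a time. If $|\zeta-\gamma|<1/2$ for some $\gamma\in\Gamma$, let $\pi(\zeta)=\gamma\,\pi(B(\zeta-\gamma))$. Otherwise let $\pi(\zeta)=000\cdots$. Then $\pi([\omega])=\omega$ for every infinite word $\omega$.

For $|\xi|<1/2$ and a finite word $u$, put $\zeta(u)=[u]+B^{1-|u|}\xi$. We have
\begin{equation}\label{eq:decode}
|\zeta(u)|<B/2\qquad\text{and}\qquad\pi(\zeta(u))=u\,\pi(B\xi).
\end{equation}
This is clear for the empty word, and it follows in general by induction from $\zeta(\gamma u)=\gamma+\zeta(u)/B$.

To a point $z$ in the cell of $c=(Bs+\gamma_1,\gamma_2,\dots,\gamma_d)$, assign the configuration $\kappa(z)$ with state $s$ and stacks $\gamma_j\,\pi(B(z_j-c_j))$. The rule that applies to $\kappa(z)$ is $c$. By~\eqref{eq:decode}, the next configuration has state $s'$ and stacks $\pi(\zeta_j)$.

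Suppose that $F_c(z)$ also lies in a cell, with state $s''$ and top symbols $\gamma_j'$. Since $|\zeta_1|<B/2$, we have $B|s'-s''|<B/2+b<B$, so $s''=s'$. Hence $|\zeta_j-\gamma_j'|<1/2$ for every $j$, and the stacks of $\kappa(F_c(z))$ are $\gamma_j'\,\pi(B(\zeta_j-\gamma_j'))=\pi(\zeta_j)$. Thus $\kappa(F_c(z))$ is the successor of $\kappa(z)$, and $\kappa(z(0))$ is the required configuration.
\end{proof}

\subsection{The matrices}
Append two coordinates $p_1,p_2$ to $z$, and append two zeros to every center. Let $\cC\subset\Z^{d+2}$ be the set of centers. An unmarked rule $c$ has one \emph{branch}, the affine map $G(z,p_1,p_2)=(F_c(z),p_1,p_2)$. A marked rule has the two branches
\begin{equation}\label{eq:branch}
G(z,p_1,p_2)=\Big(F_c(z),\ \frac{p_1}{2}+\frac{\beta}{16},\ \frac{p_2}{4}+\frac{\beta p_1}{16}+\frac{\beta}{256}\Big),\qquad\beta\in\{0,1\}.
\end{equation}
In the last two coordinates, all branches preserve the arc $\{(p,p^2):0\le p<1/8\}$. We write $c_G$ for the center of the rule to which $G$ belongs.

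A vector of $\R^n$ is written as $x=(r,v)$, where $r\in\R$ and $v=(\mu,y)\in\R\times\R^{d+2}$. Let $\widehat G$ be the linear map with $\widehat G(\mu,y)=(\mu,\mu G(y/\mu))$ for $\mu\ne0$. Put
\[
\cC'=\{c\pm e_j/2: c\in\cC,\ j\in[1:d+2]\}.
\]
For $c\in\cC\cup\cC'$ define a linear function and a norm by
\[
\ell_c(v)=2c^\top y-\|c\|_2^2\,\mu,\qquad\|v\|_c=|\mu|+\|y-\mu c\|_\infty.
\]
Choose positive rationals $\varepsilon$ and then $\delta$ so small that, for all $v$, all $c\in\cC\cup\cC'$ and all branches $G$,
\begin{equation}\label{eq:small}
\varepsilon|\ell_c(v)|\le\tfrac12\|v\|_1,\qquad
\delta\|\widehat Gv\|_1\le\min\Big\{\tfrac12\|v\|_1,\ \tfrac{\varepsilon}{20}\|v\|_c\Big\}.
\end{equation}
Let $\phi_c(x)=r+\varepsilon\ell_c(v)$. The set $\Sigma$ consists of two kinds of matrices:
\begin{itemize}
\item for each branch $G$, the matrix $T_G$ given by $T_Gx=(\phi_{c_G}(x),\ \delta\widehat Gv)$;
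\item for each $c\in\cC'$ and $i\in[1:n]$, the two \emph{resets} $x\mapsto\pm\phi_c(x)e_i$.
\end{itemize}
By~\eqref{eq:small}, no matrix in $\Sigma$ increases the $\ell_1$ norm.

\subsection{Counting the extreme points}
We say that $x$ \emph{fits} a center $c$ if $\mu\ne0$ and $\|y/\mu-c\|_\infty<1/2$.

\begin{lemma}\label{lem:hide}
If $x$ does not fit $c_G$, then $\|T_Gx\|_1\le\max_{c'\in\cC'}|\phi_{c'}(x)|$.
\end{lemma}
\begin{proof}
Write $c=c_G$. The hypothesis and the conclusion are unchanged when $x$ is replaced by $-x$, so we may assume that $\phi_c(x)\ge0$. Let $D=\|y-\mu c\|_\infty$. Since
\[
\ell_{c\pm e_j/2}(v)-\ell_c(v)=\pm(y_j-\mu c_j)-\mu/4,
\]
some $c'\in\cC'$ satisfies $\ell_{c'}(v)-\ell_c(v)=D-\mu/4$. By hypothesis, either $\mu\le0$ or $D\ge\mu/2>0$. In both cases $D-\mu/4\ge(D+|\mu|)/6=\|v\|_c/6$. Therefore
\[
\|T_Gx\|_1=\phi_c(x)+\delta\|\widehat Gv\|_1\le\phi_c(x)+\varepsilon\|v\|_c/6\le\phi_{c'}(x).\qedhere
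\]
\end{proof}

Given $a$, call a sequence of $k$ matrices \emph{faithful} if it contains no reset and each of its matrices $T_G$ is applied to a state that fits $c_G$.

\begin{lemma}\label{lem:upper}
For every $a\in\R^n$ and $k\ge1$, all but at most $2n$ extreme points of $P_k(\Sigma,a)$ are endpoints of faithful sequences.
\end{lemma}
\begin{proof}
Let $\rho$ be the maximum of $|\phi_c(x)|$ over $c\in\cC'$ and $x\in X_0(\Sigma,a)\cup\dots\cup X_{k-1}(\Sigma,a)$. Starting from a maximizer, one reset reaches any of the points $\pm\rho e_i$. Since $\phi_c(\rho e_1)=\rho$, we may also wait at $\rho e_1$ for any number of periods before the last reset. Hence all $2n$ points $\pm\rho e_i$ lie in $X_k(\Sigma,a)$, and $P_k(\Sigma,a)$ contains the cross-polytope $Q=\{x:\|x\|_1\le\rho\}$.

A sequence that is not faithful enters $Q$, either by a reset or by Lemma~\ref{lem:hide}, and it then stays in $Q$. A point of $Q$ that is extreme in $P_k(\Sigma,a)$ is a vertex of $Q$.
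\end{proof}

For a configuration $\kappa$, let $v=(1,z(\kappa),0,0)$ and $a_\kappa=(\|v\|_1,v)$. A sequence of matrices \emph{follows} $\kappa$ if, for each $t$, its $t$-th matrix is $T_G$ for a branch $G$ of the $t$-th rule applied from $\kappa$.

\begin{lemma}\label{lem:face}
Starting from $a_\kappa$, the sequences of $k$ matrices that maximize the first coordinate of $x(k)$ are exactly those that follow $\kappa$.
\end{lemma}
\begin{proof}
Along a sequence that follows $\kappa$ we have $\mu(t)=\delta^t$. The vector $y(t)/\mu(t)$ consists of the encoding of the current configuration and a point of the arc. For $c\in\cC$, the function $\ell_c$ does not involve the last two coordinates. So all these sequences have the same scores $r(t)$. By~\eqref{eq:small}, the difference $r(t)-\|v(t)\|_1$ is nondecreasing. It starts at zero, so $\phi_{c'}(x(t))\ge0$ for every $c'\in\cC\cup\cC'$.

Now suppose that a sequence follows $\kappa$ up to the state $x=x(t)$, where $t<k$. Let $c$ be the center of the next rule and let $z=y/\mu$, so that $\|z-c\|_\infty\le1/8$. For any other $c'\in\cC\cup\cC'$, the vector $h=c'-c$ is a nonzero element of $\frac12\Z^{d+2}$. Hence
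\[
\ell_c(v)-\ell_{c'}(v)=\mu\big(\|z-c'\|_2^2-\|z-c\|_2^2\big)\ge\mu\sum_j|h_j|\big(|h_j|-\tfrac14\big)\ge\frac\mu8 .
\]
Also $\|v\|_c\le9\mu/8$, so~\eqref{eq:small} gives $\delta\|\widehat Gv\|_1<\varepsilon\mu/16$ for every branch $G$.

If the next matrix is a reset or belongs to another rule, then, whatever happens afterwards,
\[
r(k)\le\|x(t+1)\|_1<\phi_c(x)-\frac{\varepsilon\mu}{8}+\frac{\varepsilon\mu}{16}=\phi_c(x)-\frac{\varepsilon\mu}{16}.
\]
If the sequence follows $\kappa$ to the end, then $r(k)\ge r(t+1)-\|v(t+1)\|_1>\phi_c(x)-\varepsilon\mu/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
The case $k=0$ is trivial, so fix $k\ge1$ and $a\in\R^n$. Along a faithful sequence, the first $d$ coordinates of $y/\mu$ lie in the cell of the rule $c$ being applied, and they are transformed by $F_c$ whichever branch is used. The cells are disjoint, so all faithful sequences of length $k$ use the same sequence of rules. By Lemma~\ref{lem:shadow}, at most $M_k$ of these rules are marked. There are thus at most $2^{M_k}$ faithful sequences, and at most $2^{M_k(\kappa)}$ when $a=a_\kappa$. Lemma~\ref{lem:upper} gives both upper bounds.

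By Lemma~\ref{lem:face}, the convex hull of the endpoints of the sequences that follow $\kappa$ is a face of $P_k(\Sigma,a_\kappa)$. These endpoints agree except in the last two coordinates, which are $\delta^k(p,p^2)$. By~\eqref{eq:branch}, the binary digits of $p$ record the choices of $\beta$. We obtain $2^{M_k(\kappa)}$ distinct points of a parabola, and all of them are extreme. This gives both lower bounds.

Each rule contributes at most two branches and $2(n-2)$ elements of $\cC'$, and each element of $\cC'$ gives $2n$ resets. The only data that can be irrational are the numbers $[\omega]$ for loaded words. These are rational for eventually periodic words, and suitable $\varepsilon$ and $\delta$ can then be computed.
\end{proof}

\begin{remark}\label{rem:small}
If no rule is marked, the coordinates $p_1,p_2$ can be omitted. The same proofs then apply with $n=d+2$.
\end{remark}

\section{The $6\times6$ Matrices}\label{sec:main}

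We now prove our main result.

\begin{theorem}\label{thm:main}
For every growth function $g$ there are a set $\Sigma$ of at most $7350$ real $6\times6$ matrices and a positive integer $C$ such that
\[
\tfrac12\,g(\lfloor k/C\rfloor)\le N_k(\Sigma)\le2g(4k)+12\qquad\text{for all }k\ge0.
\]
If $\lfloor\log g(2^j)\rfloor$ can be computed in time polynomial in $j$, the same inequalities hold for some finite set of integer $6\times6$ matrices and some $C$.
\end{theorem}

\begin{example}
Every function $2^{h(k)}$ with $h$ concave, nondecreasing and $h(0)=0$ is a growth function. Thus $N_k(\Sigma)=\Theta(k^\alpha)$ is possible for every real $\alpha\ge0$. The growth functions given for $k\ge1$ by $2+\log k$, $(2k)^{\sqrt2}$ and $2^{\sqrt k}$ satisfy the computability condition. They give the integer examples listed in Section~\ref{sec:intro}.
\end{example}

By Theorem~\ref{thm:sim}, we need a machine with two stacks that makes about $\log g(k)$ marked steps in $k$ periods. The bound must hold from every configuration, including those that never arise in a normal run. Moreover, we cannot lose a constant factor in the number of marked steps, because this number is an exponent. We use a counter that marks one step per decrement and pauses for a time that depends on the position of the borrow.

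\subsection{Counters}
Call a sequence of integers $\nu=(\nu_j)_{j\ge0}$ \emph{admissible} if $\nu_0=1$ and $\nu_j\le\nu_{j+1}\le2\nu_j$ for all $j$. The term $\nu_j$ is the desired number of marked steps in about $2^j$ periods. Define
\[
w_j=\nu_{j+1}-\nu_j,\qquad\lambda_j=\frac{2^j}{\nu_j},\qquad\Delta_j=\nu_j(\lambda_{j+1}-\lambda_j),\qquad\sigma_j=\sum_{i=0}^j\Delta_i .
\]
Then $0\le w_j\le\nu_j$, the sequence $\lambda_j$ is nondecreasing with $\lambda_0=1$, and $0\le\Delta_j\le2^j$. The \emph{value} of the first $i$ symbols of a word $\omega$ is
\[
V_i(\omega)=\sum_{l<i,\ \omega_l\ne0}w_l\ \in\ [0:\nu_i-1].
\]
A binary word $u$ is \emph{lazy} if $u_i=1$ implies $V_{i+1}(u)\ge\nu_i$. Prefixes of lazy words are lazy, and a lazy word has ones only at positions $i$ with $w_i\ge1$. The next lemma is the usual induction behind Brown's criterion for complete sequences~\cite{Brown}.

\begin{lemma}\label{lem:lazy}
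For every $j$ and every $V\in[0:\nu_j-1]$ there is a lazy word of length $j$ and value $V$.
\end{lemma}
\begin{proof}
For $j=0$ take the empty word. Let $V\in[0:\nu_{j+1}-1]$. If $V<\nu_j$, append $0$ to a lazy word of length $j$ and value $V$. Otherwise $V-w_j\in[0:\nu_j-1]$, and we append $1$ to a lazy word of length $j$ and value $V-w_j$.
\end{proof}

Whenever $w_j\ge1$, let $u^j$ be the lazy word of length $j$ and value $w_j-1$ given by this proof.

\begin{definition}\label{def:counter}
Consider a machine with two stacks, a distinguished state $s^*$ and a distinguished infinite word $\theta$. Call the configuration $(s^*,\omega,\theta)$ \emph{ready}, with \emph{content} $\omega$. The machine is a \textbf{counter for} $\nu$ if the following conditions hold for some integers $t_j$ and $C_0\ge1$.
\begin{itemize}
\item[(C1)] Every marked step ends in a ready configuration.
\item[(C2)] Suppose that the first nonzero symbol of the content of a ready configuration is at position $j$, and that $w_j\ge1$. Then the next marked step is the $t_j$-th step. After it, the first $j+1$ symbols of the content are $u^j0$ and the others are unchanged. These $t_j$ steps form a \emph{round of level} $j$. From all other ready configurations, no marked step ever occurs.
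\item[(C3)] If $w_j\ge1$, then $1+\sigma_j\le t_j\le C_0\big(\sigma_j+(3/2)^j\big)$.
\end{itemize}
\end{definition}

Theorem~\ref{thm:main} will follow from the next three propositions.

\begin{proposition}\label{prop:up}
For a counter and any $k\ge1$, we have $M_k\le\nu_J$ with $J=\lfloor\log(4k)\rfloor$.
\end{proposition}

\begin{proposition}\label{prop:low}
For a counter, we have $M_k\ge\nu_j-1$ whenever $k\ge8C_02^j$.
\end{proposition}

\begin{proposition}\label{prop:exist}
Let $\nu$ be admissible.
\begin{itemize}
\item[\textup{(a)}] There is a counter for $\nu$ with $75$ rules.
\item[\textup{(b)}] Suppose that an algorithm, given a fixed finite binary word $\tau$ and the index $j$, computes $\nu_j$ in time polynomial in $j$. Then one can construct a counter for $\nu$ whose only loaded word is eventually constant, and whose number of rules depends only on the algorithm.
\end{itemize}
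\end{proposition}

\subsection{The number of marked steps}
Both estimates use the following consequence of (C2): a round of level less than $i$ lowers the value $V_i$ of the content by exactly one.

\begin{proof}[Proof of Proposition~\ref{prop:up}]
Consider $k$ steps from any configuration, of which $L+1$ are marked. We may assume that $L\ge1$. By (C1) and (C2), these steps contain $L$ consecutive rounds. Since $0\le V_i\le\nu_i-1$, any $\nu_i$ consecutive rounds include one of level at least $i$. So at least $\lfloor L/\nu_i\rfloor$ of the $L$ rounds have level at least $i$.

In particular $\nu_i>L$ for large $i$. Let $I$ be the least such index. Then $I\ge1$ and $\nu_I\le2\nu_{I-1}\le2L$. For $i<I$ we have $\lfloor L/\nu_i\rfloor\ge L/(2\nu_i)$, so (C3) gives
\[
k\ge L+\sum_{i<I}\Big\lfloor\frac{L}{\nu_i}\Big\rfloor\Delta_i
\ge L+\frac L2(\lambda_I-1)\ge\frac L2\cdot\frac{2^I}{\nu_I}\ge\frac{2^I}{4}.
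\]
Hence $I\le J$ and $L+1\le\nu_I\le\nu_J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
We may assume that $j\ge1$. Start from the ready configuration whose content is a lazy word of length $j$ and value $\nu_j-1$, followed by zeros. After each round, the nonzero symbols are still at positions $i<j$ with $w_i\ge1$. The machine therefore completes exactly $\nu_j-1$ rounds. We bound their total duration.

Fix $i<j$, and consider a maximal stretch of consecutive rounds of level at most $i$. It begins either at the start or just after a round of higher level. In both cases the first $i+1$ symbols of the content form a lazy word $u$, and the stretch has exactly $V_{i+1}(u)$ rounds. It contains at most one round of level $i$. If it contains one, then $u_i=1$, so the stretch has at least $\nu_i$ rounds. Thus there are at most $\nu_j/\nu_i$ rounds of level $i$.

Let $S=\sum_{i<j}\sigma_i/\nu_i$. Since $\nu_j/\nu_i\le2^{j-i}$, the total duration is at most
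\begin{equation}\label{eq:duration}
C_0\sum_{i<j}\frac{\nu_j}{\nu_i}\big(\sigma_i+(3/2)^i\big)\le C_0\big(\nu_jS+4\cdot2^j\big).
\end{equation}
For $i\ge1$ we have $\sigma_{i-1}<2^i$ and $1/\nu_i=1/(2\nu_{i-1})+2^{-i}(\lambda_i-\lambda_{i-1})$. Therefore
\[
\frac{\sigma_i}{\nu_i}=\frac{\sigma_{i-1}}{\nu_i}+\lambda_{i+1}-\lambda_i\le\frac12\cdot\frac{\sigma_{i-1}}{\nu_{i-1}}+\lambda_{i+1}-\lambda_{i-1}.
\]
Summing over $1\le i<j$ and adding $\sigma_0/\nu_0=\lambda_1-\lambda_0$, we get $S\le S/2+2\lambda_j$. So $\nu_jS\le4\cdot2^j$, and~\eqref{eq:duration} is at most $8C_02^j$.
\end{proof}

\subsection{Constructing the counters}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
(a) Use the five symbols $0,1,\mathsf W,\mathsf T,\mathsf M$ (wait, test, mark) and the three states \emph{seek}, \emph{copy} and \emph{idle}, with $s^*=\text{\emph{seek}}$. Let $\theta$ be the concatenation $\theta^0\theta^1\cdots$ of the blocks
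\[
\theta^j=\begin{cases}
\mathsf W^{\lceil\Delta_j\rceil}\ \mathsf T\ \mathrm{rev}(u^j0)\ \mathsf M&\text{if }w_j\ge1,\\
\mathsf W^{\lceil\Delta_j\rceil}\ \mathsf T\ \mathsf W&\text{if }w_j=0,
\end{cases}
\]
where $\mathrm{rev}$ reverses a word. Let $\gamma$ be the top of the second stack. Every unmarked rule removes $\gamma$. The state and the first stack change only as follows.
\begin{itemize}
\item In state \emph{seek} with $\gamma=\mathsf T$, remove the top of the first stack. If that symbol was nonzero, go to \emph{copy}.
\item In state \emph{copy} with $\gamma\in\{0,1\}$, push $\gamma$ on the first stack.
\item In state \emph{copy} with $\gamma=\mathsf M$, load $\theta$ on the second stack and go to \emph{seek}. These are the marked rules.
\item In state \emph{copy} with $\gamma\in\{\mathsf W,\mathsf T\}$, go to \emph{idle}, which is never left.
\end{itemize}
There are $3\cdot5^2=75$ rules, and (C1) is clear. From a ready configuration, the machine removes one symbol of the content per block. If the first nonzero symbol is met in block $j$, it pushes $u^j0$ and marks when $w_j\ge1$, and it becomes idle when $w_j=0$. This proves (C2) with $t_j=|\theta^0|+\dots+|\theta^j|$. Since $\Delta_i+1\le|\theta^i|\le\Delta_i+i+4$, condition (C3) holds as well.

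(b) A one-tape Turing machine is a machine with two stacks. The first stack holds the scanned cell and the cells to its right, and the second holds the cells to its left. Let $\theta$ consist of a boundary marker, then $\tau$, then blanks.

From a ready configuration, the Turing machine moves right to the first symbol different from $0$, say at position $j$. It overwrites that symbol by $1$ and never moves beyond it. Working to the left of the marker, it computes $\nu_0,\dots,\nu_{j+1}$, and it loops forever if $w_j=0$. Otherwise it computes $u^j$ and $D=\sum_{i\le j}\lceil\Delta_i\rceil$, counts $D$ down to zero in binary, writes $u^j0$ in positions $0,\dots,j$, and returns to position $0$. It then applies a marked rule, which loads $\theta$ on the second stack and enters $s^*$. No other rules are marked.

Conditions (C1) and (C2) hold by construction. The countdown takes between $D$ and $O(D+1)$ steps, because a binary decrement has constant amortized cost. Everything else takes time polynomial in $j$. Since $\sigma_j\le D\le\sigma_j+j+1$, we obtain (C3).
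\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\nu_j=\min\{2^j,\ 1+\lfloor\log g(2^j)\rfloor\}$. Since $g(2^j)\le g(2^{j+1})\le g(2^j)^2$, both terms of the minimum are nondecreasing and at most double at each step. Also $\nu_0=1$, so $\nu$ is admissible.

Take a counter for $\nu$ from Proposition~\ref{prop:exist} and apply Theorem~\ref{thm:sim} with $d=2$. In case (a) we get at most $75\cdot98=7350$ matrices. Under the computability assumption, case (b) gives rational matrices, which we scale to integers.

For $k\ge1$, Proposition~\ref{prop:up} gives
\[
N_k(\Sigma)\le2^{\nu_J}+12\le2g(2^J)+12\le2g(4k)+12.
\]
For the lower bound, let $\alpha=\max\{1,\lceil\log g(1)\rceil\}$, $C=16C_0\alpha$ and $l=\lfloor k/C\rfloor$. There is nothing to prove if $l=0$. Otherwise choose $j$ with $\alpha l\le2^j<2\alpha l$. Submultiplicativity gives $\log g(l)\le2^j$, and monotonicity gives $g(l)\le g(2^j)$. Hence $\nu_j\ge\log g(l)$. Since $k\ge8C_02^j$, Proposition~\ref{prop:low} yields $N_k(\Sigma)\ge2^{\nu_j-1}\ge g(l)/2$.
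\end{proof}

\begin{remark}
In case (a), the only datum that depends on $g$ is the real number $[\theta]$. It is bounded, so $\varepsilon$ and $\delta$ can be fixed in advance. All growth functions are therefore realized within a single one-parameter family of sets of matrices.
\end{remark}

\begin{remark}
The sets of Section~\ref{sec:sim} have joint spectral radius $1$, and it is attained by a reset that fixes $e_1$. They all have the finiteness property. Wu and He asked whether this property implies the oligo-vertex property. By Theorem~\ref{thm:main}, it places no restriction on the growth rate at all.
\end{remark}

\section{Undecidability and Other Consequences}\label{sec:cons}

\subsection{Testing the oligo-vertex property}
A decision problem belongs to the class $\Sigma^0_2$ if it can be written as $\exists i\,\forall j\,R$ with $R$ decidable. A standard complete problem for this class is to decide whether a given Turing machine, run on a blank tape, prints only finitely many outputs~\cite{Soare}.

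\begin{theorem}\label{thm:undec}
There is an integer $m$ such that deciding the oligo-vertex property for sets of at most $m$ integer $6\times6$ matrices is $\Sigma^0_2$-complete. In particular, neither the sets with the property nor the sets without it can be enumerated by an algorithm.
\end{theorem}
\begin{proof}
The property holds if and only if there is an integer $D$ such that $N_k(\Sigma)\le(k+1)^D$ for all $k$. For given $k$ and $D$, this inequality is a first-order sentence over the reals, so it is decidable~\cite{Tarski}. Hence the problem is in $\Sigma^0_2$.

Let $\tau$ describe a Turing machine, and let $o_j$ be the number of outputs in its first $j$ steps. The sequence
\[
\nu_0=1,\qquad\nu_{j+1}=\nu_j+\min\{\nu_j,o_j\}
\]
is admissible, and one fixed algorithm computes it from $\tau$ in time polynomial in $j$. By Proposition~\ref{prop:exist}(b) and Theorem~\ref{thm:sim}, we can compute from $\tau$ a corresponding set $\Sigma$ of integer $6\times6$ matrices. Its size is bounded independently of $\tau$.

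If $o_j\le D$ for all $j$, then $\nu_j\le1+Dj$, and Proposition~\ref{prop:up} gives $N_k(\Sigma)\le2(4k)^D+12$. If $o_j\to\infty$, then $\nu_j/j\to\infty$. Proposition~\ref{prop:low} gives $N_k(\Sigma)\ge2^{\nu_j-1}$ at $k=8C_02^j$, so $N_k(\Sigma)$ has no polynomial bound.
\end{proof}

\subsection{A fixed initial vector, and transposition}
The running time of the algorithm in~\cite{WH} on one instance depends on $N_k(\Sigma,a)$. This sequence is even less constrained, and no rescaling of $k$ is needed.

\begin{proposition}\label{prop:fixed}
There is a finite set $\Sigma$ of integer $5\times5$ matrices with the following property. For every function $g$ on $\N$ with $g(0)=1$ and $g(k)\le g(k+1)\le2g(k)$, there is $a\in\R^5$ such that $g(k)/2\le N_k(\Sigma,a)\le g(k)+10$ for all $k$.
\end{proposition}
\begin{proof}
Take the machine with one state and one binary stack that removes the top symbol at each step. Mark the rule for the symbol $1$. For the stack with $\omega_k=\lfloor\log g(k+1)\rfloor-\lfloor\log g(k)\rfloor$ we have $M_k(\kappa)=\lfloor\log g(k)\rfloor$. Apply Theorem~\ref{thm:sim}.
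\end{proof}

For a linear objective $c^\top x$, problem (P) can be solved forward from $a$ with $\Sigma$, or backward from $c$ with the set $\Sigma^\top$ of transposes. The two directions can behave very differently.

\begin{proposition}\label{prop:transpose}
There is a finite set $\Sigma$ of integer $3\times3$ matrices with $N_k(\Sigma)\le7$ and $N_k(\Sigma^\top)\ge2^k$ for all $k$.
\end{proposition}
\begin{proof}
Use the same machine with no marked rule. Remark~\ref{rem:small} gives $n=3$ and $N_k(\Sigma)\le1+6$. Each binary word $u$ of length $k$ is a prefix of the stack of some configuration $\kappa$. Exactly one sequence of $k$ matrices follows $\kappa$; let $\Pi_u$ be its product. By Lemma~\ref{lem:face},
\[
a_\kappa^\top\Pi_u^\top e_1>a_\kappa^\top\Pi^\top e_1
\]
for the product $\Pi$ of every other sequence of length $k$. So the $2^k$ points $\Pi_u^\top e_1$ are distinct extreme points of $P_k(\Sigma^\top,e_1)$.
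\end{proof}

\subsection{Pairs of stochastic matrices}
The treatment model and the hardness result in~\cite{WH} use stochastic matrices. Our results hold in that setting too.

\begin{corollary}\label{cor:pair}
Every growth function is realized by a finite set of positive doubly stochastic $7\times7$ matrices. There is an integer $n_0$ such that every growth function is realized by a pair of such matrices of size $n_0\times n_0$. For some fixed size, the oligo-vertex property is undecidable for pairs of such matrices with rational entries.
\end{corollary}

\noindent This follows from Theorems~\ref{thm:main} and~\ref{thm:undec} and the two lemmas below. The first lemma adapts a construction of Turakainen~\cite{Tur}. The second adapts the usual reduction to two matrices~\cite{BT97}; we add a synchronizing code in order to handle all initial vectors.

\begin{lemma}
For every finite set $\Sigma$ of $n\times n$ matrices there is a set $\Sigma'$ of equally many positive doubly stochastic matrices of size $n+1$ with $N_k(\Sigma')=N_k(\Sigma)$ for all $k$. If $\Sigma$ is rational, then $\Sigma'$ is rational and can be computed.
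\end{lemma}
\begin{proof}
Identify $\R^n$ with the hyperplane $\mathbf 1^\perp\subset\R^{n+1}$ through a rational basis. For $T\in\Sigma$, let $T'$ fix the all-ones vector $\mathbf1$ and act as $\eta T$ on this hyperplane. All row and column sums of $T'$ equal $1$. As $\eta\to0$, all entries tend to $1/(n+1)$, so they are positive for a small rational $\eta>0$. For $a\in\mathbf1^\perp$ we have $X_k(\Sigma',\alpha\mathbf1+a)=\alpha\mathbf1+\eta^kX_k(\Sigma,a)$.
\end{proof}

\begin{lemma}
Let $\Sigma=\{A_1,\dots,A_m\}$ consist of $n\times n$ matrices, with repetitions allowed, and let $L=m+4$. There is an explicit pair $\Sigma''$, of a size that depends only on $m$ and $n$, whose entries are $0$, $1$ or entries of the $A_i$, such that
\[
N_{\lfloor k/L\rfloor}(\Sigma)\le N_k(\Sigma'')\le1+4^L\,\overline N_k(\Sigma)\qquad\text{for all }k.
\]
\end{lemma}
\begin{proof}
First replace each $A_i$ by $\mathrm{diag}(1,A_i)$, which does not change $N_k(\Sigma)$. Give $A_i$ the codeword $110\,0^{i-1}1\,0^{m-i}\,0$, of length $L$. In a concatenation of codewords, $11$ occurs only at the start of a codeword.

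Take one copy of $\R^{n+1}$, called a block, for each proper prefix $p$ of a codeword, including the empty prefix. For $\beta\in\{0,1\}$, let $U_\beta$ map block $p$ identically to block $p\beta$ if $p\beta$ is a proper prefix. Let it map block $p$ by $A_i$ to the block of the empty prefix if $p\beta$ is the $i$-th codeword, and to zero otherwise. Put $\Sigma''=\{U_0,U_1\}$. Applying $U_1$ twice annihilates every block except that of the empty prefix.

The upper bound is trivial for $k<2L$. For $k\ge2L$, a binary word of length $k$ with a nonzero product consists of a proper suffix $u$ of a codeword, then $l\ge1$ codewords, then a proper prefix $p$. Fix $u$, $p$ and the initial vector. Let $a'$ be the component in the block of the empty prefix after $u$ has been read. The first codeword annihilates all other components. As the codewords vary, the final states thus form exactly a copy of $X_l(\Sigma,a')$ in block $p$. The reachable set is a union of at most $4^L$ such copies and possibly the origin, which proves the upper bound.

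For the lower bound, start from $(1,a)$ in the block of the empty prefix, and project onto a block $p$ with $|p|=k\bmod L$. The image of the reachable set is $X_{\lfloor k/L\rfloor}(\Sigma,(1,a))$, possibly together with the origin. The first set lies in a hyperplane that misses the origin, so its extreme points remain extreme. A projection does not increase the number of extreme points.
\end{proof}

\section{Open Problems and Conclusions}\label{sec:open}

Up to constant factors and a linear rescaling of time, the functions $\overline N_k(\Sigma)$ are exactly the nondecreasing submultiplicative functions, and all of them occur in dimension six. There is consequently no gap between the sets that have the oligo-vertex property and those that lack it, and no algorithm separates the two classes. Our methods leave the following questions open.

\begin{enumerate}
\item What is the least dimension in which every growth function is realized? What is the least dimension in which the oligo-vertex property is undecidable?
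\item Can the rescaling of time be removed? That is, does every growth function $g$ satisfy $N_k(\Sigma)=\Theta(g(k))$ for some finite set $\Sigma$?
\item Our construction relies on matrices of rank one. Is every growth function realized by invertible matrices?
\item Which growth functions are realized by integer matrices? For such matrices $N_k(\Sigma)$ is computable, while Theorem~\ref{thm:main} assumes efficient computability.
\end{enumerate}

\end{document}
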